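# A short proof of linear convergence for the stochastic improved Fletcher–Reeves conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xue et al. [10] stated a linear convergence theorem for a variance reduced conjugate gradient method called SIFR CG. In this paper, we give a short self-contained proof, with the same rate and the same parameter conditions. We bound the optimality gap directly by the gradient estimates, so that no sufficient descent lemma, variance reduction lemma or telescoping sum is needed. The statement requires one correction. The original proof rests on an inequality between consecutive gradient estimates, which holds at ordinary steps but must be assumed at restarts. Two counterexamples show that the theorem is false without it.

**Keywords:** stochastic optimization; conjugate gradient; variance reduction; linear convergence

**Mathematics Subject Classification:** 65K05, 90C15

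## 1. Introduction

We begin with notation. Boldface letters stand for vectors, $\top$ for transposition and $\|\cdot\|$ for the Euclidean norm. The problem under study is

$$\min_{\mathbf w\in\mathbb R^n} f(\mathbf w)=\frac1m\sum_{i=1}^m f_i(\mathbf w),\tag{1.1}$$

where the $f_i$ are smooth and strongly convex. We write $\mathbf w_*$ for the minimizer, $\Delta(\mathbf x)=f(\mathbf x)-f(\mathbf w_*)$ for the optimality gap, and $f_{\mathcal S}$ for the average of the $f_i$ over a mini-batch $\mathcal S$.

Johnson and Zhang [6] obtained linear convergence for (1.1) by correcting stochastic gradients with an occasional full gradient. Moritz et al. [9] carried this idea over to L-BFGS. In [5], Jin et al. combined it with the conjugate gradient (CG) method of Fletcher and Reeves [2], assuming that the norms of the gradient estimates contract at every step. Xue et al. [10] adapted that analysis to the improved Fletcher–Reeves parameter of Jiang and Jian [4], and named the resulting method SIFR CG. Their proof imports a sufficient descent lemma, a gradient lower bound and a variance bound. It then solves a recursion for the search directions and telescopes a descent inequality.

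More recently, Kou et al. [7] gave a shorter analysis of two related methods. They iterate the contraction assumption to obtain geometric decay of the estimates, as we do below. Their argument also uses a sufficient descent lemma, unbiased estimates and the Armijo inequality. The last two are not guaranteed in SIFR CG, whose stepsize depends on the current mini-batch and is clipped after the line search.

Our proof does not follow the decrease of $f$ at all. The conditions of the theorem make the gradient estimates small, and one convexity lemma turns small estimates into a small gap, even when the estimates are biased.

We stress that [10, Theorem 2] cannot be proved exactly as printed, because it is false. We prove its full conclusion after making [10, (3.4)], the inequality on which the original proof rests, an explicit hypothesis at restart steps.

Section 2 recalls the method. Section 3 contains the theorem and its proof, Section 4 gives the counterexamples, and Section 5 concludes.

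## 2. Brief introduction of SIFR CG

The inputs are a point $\mathbf w_0$, a cycle length $T$, Wolfe parameters $0<c_1<c_2$, a threshold $\epsilon>0$ and stepsize bounds $0<a\le b$. In [10], $a$ and $b$ are called $\alpha_{min}$ and $\alpha_{max}$.

**Algorithm 1** (SIFR CG [10]). Put $\mathbf h_0=\nabla f(\mathbf w_0)$. For $k=0,1,\dots$, run the following cycle.

1. Put $\mathbf u_k=\nabla f(\mathbf w_k)$, $\mathbf x_0=\mathbf w_k$, $\mathbf g_0=\mathbf h_k$ and $\mathbf d_0=-\mathbf g_0$.
2. For $t=0,\dots,T-1$:
   - Draw $\mathcal S$. Run a strong Wolfe line search on $f_{\mathcal S}$ from $\mathbf x_t$ along $\mathbf d_t$, and clip the result to $[a,b]$ to get $\alpha_t$.
   - Compute
   $$\mathbf x_{t+1}=\mathbf x_t+\alpha_t\mathbf d_t,\qquad \mathbf g_{t+1}=\nabla f_{\mathcal S}(\mathbf x_{t+1})-\nabla f_{\mathcal S}(\mathbf w_k)+\mathbf u_k,$$
   $$\beta_{t+1}=\frac{|\mathbf g_{t+1}^\top\mathbf d_t|}{-\mathbf g_t^\top\mathbf d_t}\cdot\frac{\|\mathbf g_{t+1}\|^2}{\|\mathbf g_t\|^2}.\tag{2.1}$$
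   - If $\beta_{t+1}>\epsilon$, reset it to $0$. We call such a step a *restart*.
   - Put $\mathbf d_{t+1}=-\mathbf g_{t+1}+\beta_{t+1}\mathbf d_t$.
3. Put $\mathbf h_{k+1}=\mathbf g_T$ and $\mathbf w_{k+1}=\mathbf x_t$, with $t$ drawn uniformly from $\{1,\dots,T\}$.

All draws are independent of the past, and mini-batches are sampled uniformly, so that $\mathbb E[f_{\mathcal S}]=f$.

## 3. Main theorem and theoretical analysis

### 3.1. Assumptions

**Assumption 1.** *Each $f_i$ is twice continuously differentiable, and there are constants $\phi,\varphi>0$ with $\phi I\preceq\nabla^2f_{\mathcal S}\preceq\varphi I$ everywhere, for all $\mathcal S$.*

Let $\sigma>0$ be any strong convexity parameter of $f$. Then $\sigma\le\varphi$.

**Assumption 2.** *We have $c_2<1/2$, and there is a constant $\xi$ such that every step satisfies*

$$|\mathbf g_{t+1}^\top\mathbf d_t|\le-c_2\,\mathbf g_t^\top\mathbf d_t,\qquad 0<-\mathbf g_t^\top\mathbf d_t\le\xi\,|\mathbf g_{t+1}^\top\mathbf d_t|.$$

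These are the standing conditions of [10]: its Assumptions 1 and 2, its Remark 2, and the conditions on $\xi$ and $c_2$ in the statement and proof of its Theorem 1. The strict inequality is needed for (2.1) to be defined.

Put $q=\epsilon\xi$. At a step without restart, the right side of (2.1) is at most $\epsilon$, and hence

$$\|\mathbf g_{t+1}\|^2\le q\,\|\mathbf g_t\|^2.\tag{3.1}$$

In [10, (3.4)], this inequality is inferred at every step from $\beta_{t+1}\le\epsilon$. At a restart, however, $\beta_{t+1}$ is no longer given by (2.1). We therefore state the missing case as a hypothesis.

**Assumption 3.** *Inequality (3.1) also holds at restarts, if there are any.*

### 3.2. Theoretical analysis

The very first step of the algorithm gives two bounds on the stepsize interval.

**Lemma 1.** *Under Assumptions 1 and 2, $\varphi b\ge1/2$ and $\sigma a\le3/2$.*

*Proof.* Take $k=t=0$ and consider the nondecreasing function

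$$p_{\mathcal S}(\alpha)=\big(\nabla f_{\mathcal S}(\mathbf w_0+\alpha\mathbf d_0)-\nabla f_{\mathcal S}(\mathbf w_0)\big)^\top\mathbf d_0\big/\|\mathbf d_0\|^2 .$$

Since $\mathbf u_0=\mathbf g_0=-\mathbf d_0$, Assumption 2 gives $p_{\mathcal S}(\alpha_0)=1+\mathbf g_1^\top\mathbf d_0/\|\mathbf d_0\|^2\in[\frac12,\frac32]$. Hence $\varphi b\ge p_{\mathcal S}(b)\ge\frac12$ and $\sigma a\le\mathbb E[p_{\mathcal S}(a)]\le\frac32$. □

The next lemma is the core of the argument. For $a=b$ and $\lambda\to0$ it reduces to the classical bound $\Delta\le\|\nabla f\|^2/(2\sigma)$ combined with Jensen's inequality. Its second term pays for the dependence of $\alpha_t$ on $\mathcal S$. The idea of treating a gradient at a shifted point as an approximate subgradient is familiar from the inexact oracles of Devolder et al. [1].

**Lemma 2.** *Under Assumption 1, at every step and for every $\lambda\in(0,1)$,*

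$$\mathbb E\,\Delta(\mathbf x_{t+1})\le\frac{\mathbb E\|\mathbf g_{t+1}\|^2}{2\sigma(1-\lambda)}+\frac{\varphi(b-a)^2}{4\lambda}\,\mathbb E\|\mathbf d_t\|^2.\tag{3.2}$$

*Proof.* It suffices to prove (3.2) conditionally on everything preceding the draw of $\mathcal S$. Write $\mathbf y=\mathbf x_{t+1}$ and $\bar{\mathbf g}=\mathbb E[\mathbf g_{t+1}]$, and let

$$F(\mathbf x)=f_{\mathcal S}(\mathbf x)+(\mathbf u_k-\nabla f_{\mathcal S}(\mathbf w_k))^\top\mathbf x .$$

Then $\mathbb E[F]=f$ and $\nabla F(\mathbf y)=\mathbf g_{t+1}$. For fixed $\mathbf x$ and $\mathbf z$, smoothness and convexity give

$$F(\mathbf x)\le F(\mathbf y)+\mathbf g_{t+1}^\top(\mathbf x-\mathbf y)+\tfrac\varphi2\|\mathbf x-\mathbf y\|^2,\qquad F(\mathbf z)\ge F(\mathbf y)+\mathbf g_{t+1}^\top(\mathbf z-\mathbf y).$$

Subtracting and taking expectations, we obtain

$$f(\mathbf x)-f(\mathbf z)\le\bar{\mathbf g}^\top(\mathbf x-\mathbf z)+\tfrac\varphi2\,\mathbb E\|\mathbf x-\mathbf y\|^2 .$$

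Choose $\mathbf z=\mathbf x-\lambda\mathbf v$ with $\mathbf v=\mathbf x-\mathbf w_*$. By strong convexity, the left side is at least $\lambda\Delta(\mathbf x)+\frac\sigma2\lambda(1-\lambda)\|\mathbf v\|^2$. Therefore

$$\Delta(\mathbf x)-\frac\varphi{2\lambda}\mathbb E\|\mathbf x-\mathbf y\|^2\le\bar{\mathbf g}^\top\mathbf v-\frac{\sigma(1-\lambda)}2\|\mathbf v\|^2\le\frac{\|\bar{\mathbf g}\|^2}{2\sigma(1-\lambda)}\le\frac{\mathbb E\|\mathbf g_{t+1}\|^2}{2\sigma(1-\lambda)} .$$

Now let $\mathbf x$ be an independent copy of $\mathbf y$ and average. Since $\alpha_t\in[a,b]$, we have $\mathbb E\|\mathbf x-\mathbf y\|^2=2\operatorname{Var}(\alpha_t)\|\mathbf d_t\|^2\le\frac12(b-a)^2\|\mathbf d_t\|^2$, which gives (3.2). □

We can now prove the main result. Its rate and parameter conditions are those of [10, Theorem 2], where the geometric sum $\Lambda$ is written in closed form.

**Theorem 1.** *Let Assumptions 1–3 hold, and suppose that*

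$$8\varphi\epsilon b<3\sigma a,\qquad T>\frac{3+12\varphi^2b^2\Lambda}{6\sigma a-16\varphi\epsilon b},\tag{3.3}$$

*where $\Lambda=\sum_{t=0}^{T-1}\big[\frac{\xi+4/3}{\xi-\epsilon}(q^t-\epsilon^{2t})+\epsilon^{2t}\big]$. Then, for all $k\ge0$,*

$$\mathbb E\,\Delta(\mathbf w_k)\le\theta^k\Delta(\mathbf w_0),\qquad \theta=\frac{1+\frac83\varphi\epsilon bT+4\varphi^2b^2\Lambda}{2\sigma aT-\frac83\varphi\epsilon bT}<1.\tag{3.4}$$

*Proof.* **The constants.** Put

$$K=\frac{2\varphi^2b^2}{\sigma a},\qquad Q=\frac1T\sum_{t=0}^{T-1}q^t,\qquad \eta=\frac{4\varphi\epsilon b}{3\sigma a}.$$

The first condition in (3.3) gives $\epsilon\le\eta<1/2$, and the second is a rearrangement of $\theta<1$. Since $\xi\ge1/c_2>\epsilon$, the $t$-th term of $\Lambda$ is at least $q^t$. Thus $\theta\ge(KQ+\eta)/(1-\eta)$, and so

$$KQ\le\theta(1-\epsilon)-\epsilon\le\theta(1-\epsilon)^2.\tag{3.5}$$

By Lemma 1, $K\ge2\varphi b\ge1$. Hence $Q\le\theta<1$, which forces $q<1$ and $q^T\le Q\le\theta$.

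**The estimates and directions.** Put $M_k=q^{kT}\|\nabla f(\mathbf w_0)\|^2$. Smoothness gives $f(\mathbf w_*)\le f(\mathbf x-\nabla f(\mathbf x)/\varphi)\le f(\mathbf x)-\|\nabla f(\mathbf x)\|^2/(2\varphi)$ for all $\mathbf x$, so

$$M_k\le2\varphi\,\theta^k\Delta(\mathbf w_0).\tag{3.6}$$

Each cycle inherits the last estimate of the previous one, so (3.1) gives $\|\mathbf g_t\|^2\le q^tM_k$ in cycle $k$. Also $0\le\beta_t\le\epsilon$, so $\|\mathbf d_t\|\le\|\mathbf g_t\|+\epsilon\|\mathbf d_{t-1}\|$, where $\mathbf d_{-1}=\mathbf 0$. The triangle inequality in $\mathbb R^T$ then gives $(1-\epsilon)^2\sum_{t<T}\|\mathbf d_t\|^2\le\sum_{t<T}\|\mathbf g_t\|^2$. By (3.5),

$$\max\Big\{\frac1T\sum_{t<T}\mathbb E\|\mathbf g_{t+1}\|^2,\ \frac1T\sum_{t<T}\mathbb E\|\mathbf d_t\|^2\Big\}\le\frac{QM_k}{(1-\epsilon)^2}\le\frac{\theta M_k}K.\tag{3.7}$$

**The gap.** Average (3.2) over $t$, insert (3.7), and use $\inf_\lambda\big[\frac{A^2}{1-\lambda}+\frac{B^2}\lambda\big]=(A+B)^2$ for $A,B\ge0$. This gives

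$$\mathbb E\,\Delta(\mathbf w_{k+1})\le\Big(\frac1{\sqrt{2\sigma}}+\frac{\sqrt\varphi\,(b-a)}2\Big)^2\frac{\theta M_k}K=\frac{R^2}{b^2}\cdot\frac{\theta M_k}{2\varphi},\tag{3.8}$$

where $R=\sqrt{a/(2\varphi)}+\frac12\sqrt{\sigma a}\,(b-a)$. Lemma 1 shows that $R\le b$:

- If $\sigma a\le1$, then $R\le\sqrt{ab}+(b-a)/2\le b$.
- If $1<\sigma a\le3/2$, then $1/\varphi<a$, so $R\le a+(b-a)=b$.

Now (3.6) and (3.8) give $\mathbb E\,\Delta(\mathbf w_{k+1})\le\theta^{k+1}\Delta(\mathbf w_0)$. □

**Remark 1.** The theorem also holds for the choice $\mathbf w_{k+1}=\mathbf x_T$ used in the experiments of [10]. Indeed, $\|\mathbf g_T\|^2\le QM_k$. Chebyshev's sum inequality and the Cauchy–Schwarz inequality give

$$\|\mathbf d_{T-1}\|\le\sqrt{M_k}\sum_{t<T}\epsilon^{T-1-t}q^{t/2}\le\frac{\sqrt{M_k}}{(1-\epsilon)T}\sum_{t<T}q^{t/2}\le\frac{\sqrt{QM_k}}{1-\epsilon}.$$

Lemma 2 at $t=T-1$ then yields (3.8).

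**Remark 2.** Assumptions 2 and 3 are restrictive, especially at the start of a cycle, where $\mathbf g_0$ may have been computed at a different point. The proof of Theorem 1 needs less. It suffices that Assumption 2 holds at the very first step, that $\beta_t\ge0$, and that $\mathbb E\|\mathbf g_t\|^2\le q^{kT+t}\|\nabla f(\mathbf w_0)\|^2$ in cycle $k$.

## 4. Counterexamples

We now show that Assumption 3 cannot be dropped. In both examples, all the $f_i$ equal $f$ and $a=b=1$. Refuting convergence by a periodic orbit is a known technique; see Lessard et al. [8] and Goujaud et al. [3].

### 4.1. A periodic orbit

Choose a continuous function $\psi'':\mathbb R\to[\frac14,8]$ with mean values $\frac13$, $\frac12$ and $7$ on $[0,3]$, $[3,5]$ and $[5,6]$, respectively. With $\psi'(0)=-3$, we get $\psi'(3)=-2$, $\psi'(5)=-1$ and $\psi'(6)=6$. The map $s\mapsto s-\psi'(s)$ therefore has the orbit $0\to3\to5\to6\to0$.

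Let $f(\mathbf x)=\sum_{j=1}^4\psi(x_j)$ and $\mathbf w_0=(0,3,5,6)$. Take

$$\phi=\sigma=\tfrac14,\quad\varphi=8,\quad c_2=\tfrac13,\quad\xi=4,\quad\epsilon=\tfrac1{256},\quad T=1200 .$$

A unit gradient step shifts the coordinates cyclically, and consecutive gradients satisfy $\|\mathbf g_t\|^2=50$ and $\mathbf g_{t+1}^\top\mathbf g_t=-16$. The value of (2.1) is $8/25>\epsilon$. By induction, every step of the first cycle is a restart and $\mathbf d_t=-\nabla f(\mathbf x_t)$. In particular, the line search has a solution, which is clipped to $1$.

Assumption 2 holds because $1/4\le8/25\le1/3$. Moreover, $\Lambda\le\frac{\xi+4/3}{(\xi-\epsilon)(1-q)}<\frac32$. The conditions (3.3) read $\frac14<\frac34$ and $1200>3+768\Lambda$, and both hold. Nevertheless $\Delta(\mathbf w_1)=\Delta(\mathbf w_0)>0$, contrary to (3.4).

Here all hypotheses except Assumption 3 hold throughout the only cycle on which $\mathbf w_1$ depends. With the choice $\mathbf w_{k+1}=\mathbf x_T$, they hold in every cycle.

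### 4.2. A divergent run

In this example, Assumption 2 holds in every cycle for every choice of the random indices, and $c_2\in(0,\frac12)$ is arbitrary. At the start of a later cycle the inherited direction may fail to be a descent direction, a case not treated in [10]. We then take $\alpha_0=1$, the only value in $[a,b]$.

Put $\kappa=c_2/2$ and let $\delta>0$ be small. All implied constants depend only on $\kappa$. Choose a basis $\mathbf v_1,\mathbf v_2,\mathbf v_3$ of $\mathbb R^3$ with Gram matrix

$$G=\begin{pmatrix}1&-\delta^2&-\delta^2\\-\delta^2&1&-\delta\\-\delta^2&-\delta&1\end{pmatrix}.$$

Let $\chi'(r)=\log(1+e^r)$ and $(L_1,L_2,L_3)=\kappa(\delta^{-4},\delta^{-4},\delta^{-2})$. Assumption 1 holds for

$$f(\mathbf x)=\frac{\delta^5}2\|\mathbf x\|^2+\sum_{j=1}^3L_j\,\chi(-\mathbf v_j^\top\mathbf x).$$

Write $\mathbf x=s\sum_jp_j\mathbf v_j$, with scale $s\ge\delta^{-6}$ and $\mathbf p=O(\delta^{-3})$. Since $|\chi'(r)-\max(r,0)|\le1$, the $j$-th coordinate of $-\nabla f(\mathbf x)/s$ in this basis is $L_j\max\{(-G\mathbf p)_j,0\}+O(\delta^2)$.

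Say that $\mathbf x$ has type A if $p_1=1$, $|p_2|\le2\kappa^{-2}\delta^3$ and $|p_3|\le2\kappa^{-1}\delta^2$. One and two unit gradient steps from such a point give types B and C. Table 1 records the computation.

**Table 1.** Three consecutive iterates. Explicit entries are exact up to a factor $1+O(\delta)$.

| Type | $\mathbf p$ | $-G\mathbf p$ | $-\nabla f(\mathbf x)/s$ |
|---|---|---|---|
| A | $(1,\,O(\delta^3),\,O(\delta^2))$ | $(-1,\,\delta^2,\,O(\delta^2))$ | $(O(\delta^2),\,\kappa\delta^{-2},\,O(1))$ |
| B | $(1,\,\kappa\delta^{-2},\,O(1))$ | $(\kappa-1,\,-\kappa\delta^{-2},\,\kappa\delta^{-1})$ | $(O(\delta^2),\,O(\delta^2),\,\kappa^2\delta^{-3})$ |
| C | $(1,\,\kappa\delta^{-2},\,\kappa^2\delta^{-3})$ | $(\kappa^2\delta^{-1},\,(\kappa^2-\kappa)\delta^{-2},\,-\kappa^2\delta^{-3})$ | $(\kappa^3\delta^{-5},\,O(\delta^2),\,O(\delta^2))$ |

Add the negative gradient of row C to any of these three points, or to any point with coordinates $O(\delta^2s)$. The result has type A at scale $s'=\kappa^3\delta^{-5}s\,(1+O(\delta))$. Points from all earlier scales then have coordinates $O(\delta^2s')$, so this statement can be iterated.

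For the transitions A→B, B→C and C→A, the leading terms of $(\mathbf g_{t+1}^\top\mathbf g_t,\ \|\mathbf g_t\|^2)$ are, respectively,

$$\kappa^2\delta^{-4}s^2\,(-\kappa,1),\qquad \kappa^4\delta^{-6}s^2\,(-\kappa,1),\qquad s'^2\,(-\kappa,1).$$

Fix $\delta$ so small that every transition satisfies $\|\mathbf g_{t+1}\|\ge\|\mathbf g_t\|$ and

$$\kappa/2\le|\mathbf g_{t+1}^\top\mathbf g_t|/\|\mathbf g_t\|^2\le c_2.\tag{4.1}$$

Take $\xi=2/\kappa$ and $\epsilon<\min\{\kappa/2,\,3\sigma/(8\varphi)\}$. Then $q<1$, so $\Lambda$ is bounded in $T$, and (3.3) holds for a large multiple $T$ of $3$.

Start from a point $\mathbf w_0$ of type C. By induction, every step is a restart and every cycle runs through the types A, B, C, …, A, B, C. Indeed, $\mathbf h_{k+1}$ is a gradient of type C, so the next cycle begins with a step to type A whichever iterate is selected. Assumption 2 holds throughout by (4.1). The scales tend to infinity, and hence $f(\mathbf w_k)\to\infty$ on every sample path.

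## 5. Conclusions

We proved the linear rate stated in [10], with its original constants, from one convexity lemma and the decay of the gradient estimates. The proof applies to the algorithm as written, including its sample-dependent stepsizes and its inherited initial estimate. Inequality (3.1) has to be assumed at restarts, and the theorem fails without it.

A useful next step would be to find conditions on the data and the parameters alone that guarantee the mean-square decay in Remark 2.
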